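# A Short Proof of the Stochastic Galerkin Error Estimate for a Random Elliptic Control Problem with a Mean-State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the stochastic Galerkin scheme of Shen, Ge and Liu for a linear-quadratic elliptic control problem with a random coefficient and a constraint on the mean of the state. Adding a suitable constant to the projected optimal control makes its discrete state have exactly the optimal mean. The errors in the control, state, co-state and multiplier then follow from one identity and two test functions. On all sufficiently fine spatial meshes this bounds the total error by best approximation errors, with no regularity assumption. Under the regularity assumed by Shen, Ge and Liu it gives their rate $O(h_s+h_r^\gamma)$. Their printed bound omits the stochastic derivatives of the state. We prove it as printed except in one degenerate case, in which we show that it is false. The same shift by constants yields the continuous and discrete optimality conditions.

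**Keywords** Stochastic Galerkin method · Integral state constraint · Quasi-best approximation

## 1 Introduction

Stochastic Galerkin methods discretize a random elliptic equation in the spatial and random variables together [1]. Their a priori analysis for optimal control was developed in [7], and in [12] for constrained controls. A state constraint adds a Lagrange multiplier, whose error must also be estimated. For deterministic equations, Casas [2] treated finitely many state constraints, and Liu, Yang, Yuan and Ma [8] treated an integral constraint.

Shen, Ge and Liu [11] studied the random problem with the constraint $E[\int_D y\,dx]\ge0$. They derived its optimality system, and their main result, Theorem 4 of [11], estimates the error in all four unknowns. The proof introduces a continuous auxiliary system and three coupled lemmas. The co-state and multiplier errors are bounded in terms of the control error by means of a cut-off function. The control error is bounded in terms of the multiplier error, and the loop is closed by absorption. The proof also uses Aubin–Nitsche duality and $H^2$ bounds for the auxiliary solutions.

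In this work we remove that loop. We compare the discrete solution with a discrete control whose state has *exactly* the same mean as the optimal state. The multiplier term in the error equation then has a favourable sign and can be dropped. Testing with the control difference bounds the control error, and testing with the constant $1$ bounds the multiplier error. The only facts about the state equation that we need are the lemmas of Lax–Milgram and Céa. We obtain quasi-best approximation on sufficiently fine spatial meshes (Theorem 2) and, under the regularity assumption of [11], the convergence rates (Theorem 3).

The statement in [11] needs two qualifications. First, very coarse meshes must be excluded, since the discrete multiplier is undetermined on a mesh without interior vertices. Second, the printed factor of $h_r^\gamma$ involves only the co-state. The bound fails if that factor vanishes while the corresponding factor for the state does not. Theorem 3 proves the printed bound in every other case and gives a corrected bound that also covers this one.

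Several ingredients have precedents.

- Comparison with a projected control goes back to Falk [5]. Regarding an approximation of the exact solution as a solution of a perturbed discrete system is also classical; see [4].
- Meyer [9] restores discrete feasibility by means of a Slater point, and the algorithm in [11, Section 6.1] restores it by a correction in a fixed direction.
- Closest to our argument, Porwal and Shakya [10] combine integral-preserving operators on an enriched Morley space with complementarity, in an a posteriori analysis of a fourth-order reformulation.
- Gaspoz, Kreuzer, Veeser and Wollner [6] prove quasi-best approximation for problems without state constraints.

What we add is the observation that a constant shift of the control matches the constraint value within the given scheme and decouples its whole a priori analysis.

Section 2 states the problem and Section 3 derives the optimality conditions. Section 4 describes the scheme, Section 5 proves the error estimates, and Section 6 gives an example of the degenerate case.

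## 2 Model control problem

### 2.1 Function spaces and notations

Let $D\subset\mathbb R^d$, $1\le d\le3$, be a bounded convex polytope. As in [11], the randomness is described by independent variables $\xi=(\xi_1,\dots,\xi_N)$. Their joint density $\rho=\prod_j\rho_j$ has as its support a product $\Gamma$ of compact intervals, and $E$ denotes integration against $\rho\,d\xi$. Put

$$H=L^2_\rho(\Gamma;L^2(D)),\qquad V=L^2_\rho(\Gamma;H^1_0(D)),\qquad U=L^2(D).$$

We regard constants and deterministic functions as elements of $H$, so that $\mathbb R\subset U\subset H$. For a measurable coefficient with $0<a_{\min}\le a(x,\xi)\le a_{\max}$, write

$$[f,g]=E\int_D fg\,dx,\qquad A[v,q]=E\int_D a\nabla v\cdot\nabla q\,dx .$$

The norms of $H$ and $L^2_\rho(\Gamma;H^2(D))$ are $\|\cdot\|_0$ and $\|\cdot\|_2$. On $V$ we use $\|v\|_1=\|\nabla v\|_0$, and $\operatorname{dist}$ refers to this norm. Poincaré's inequality $\|v\|_0\le C\|v\|_1$ is used without comment.

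For a closed subspace $X\subset V$, the Lax–Milgram lemma defines $T_X:H\to X$ by

$$A[T_Xf,v]=[f,v]\qquad\forall v\in X .$$

We write $T=T_V$. The definition gives

$$[T_Xf,g]=A[T_Xf,T_Xg]=[f,T_Xg],\qquad \|T_Xf\|_1\le C\|f\|_0. \tag{2.1}$$

Moreover, $T_Xf$ is the $A$-orthogonal projection of $Tf$ onto $X$ (Céa's lemma). Splitting $Tf-T_Xg=(Tf-T_Xf)+T_X(f-g)$, we get

$$\|Tf-T_Xg\|_1\le C\big(\operatorname{dist}(Tf,X)+\|f-g\|_0\big). \tag{2.2}$$

These constants depend only on $D$, $a_{\min}$ and $a_{\max}$.

### 2.2 The control problem with constrained state

Fix $y_d\in H$ and $\alpha>0$. For closed subspaces $X\subset V$ and $W\subset U$, consider

$$\min\Big\{J(u)=\tfrac12\|T_Xu-y_d\|_0^2+\tfrac\alpha2\|u\|_0^2\ :\ u\in W,\ [1,T_Xu]\ge0\Big\}. \tag{2.3}$$

The continuous problem is the case $(X,W)=(V,U)$, and the Galerkin scheme is the case of finite element spaces. In [11] the continuous states are also required to be $H^2$ in $x$. This is automatic under the elliptic regularity assumed there, so we do not impose it.

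Adding a constant $c$ to the control changes the constraint value by $c\kappa_X$, where

$$\kappa_X=[1,T_X1]=A[T_X1,T_X1].$$

Since $T1\ne0$, we have $\kappa_V>0$.

## 3 Optimality conditions

**Theorem 1** *Suppose that $1\in W$ and $\kappa_X>0$. Then (2.3) has a unique solution. A control $u\in W$ is this solution if and only if there are $y,p\in X$ and $\lambda\in\mathbb R$ such that*

$$y=T_Xu,\qquad p=T_X(y-y_d+\lambda), \tag{3.1a}$$

$$[1,y]\ge0,\qquad\lambda\le0,\qquad\lambda[1,y]=0, \tag{3.1b}$$

$$[\alpha u+p,z]=0\qquad\forall z\in W. \tag{3.1c}$$

*The quadruple $(y,p,\lambda,u)$ is unique.*

*Proof* The functional $J$ is continuous and strongly convex, and the feasible set is a closed half-space of $W$. Hence there is a unique minimizer. With $y,p$ defined by (3.1a), the symmetry (2.1) turns (3.1c) into

$$J'(u)z+\lambda[1,T_Xz]=0\qquad\forall z\in W. \tag{3.2}$$

The choice $z=1$ forces $\lambda=-J'(u)1/\kappa_X$, so $u$ determines the quadruple.

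Let $u$ be optimal and define $\lambda$ by this formula. For $z\in W$, put $z_0=z-[1,T_Xz]/\kappa_X$. Then $[1,T_Xz_0]=0$, so $u+tz_0$ is feasible for all real $t$. Thus $J'(u)z_0=0$, which is (3.2). Since $u+t$ is feasible for $t\ge0$, we have $\lambda\le0$. Since $tu$ is feasible for $t\ge0$, we have $J'(u)u=0$, and (3.2) gives $\lambda[1,y]=0$.

Conversely, if (3.1) holds and $v$ is feasible, then

$$J(v)-J(u)\ge J'(u)(v-u)=-\lambda[1,T_Xv]\ge0. \qquad\square$$

From now on $(y,p,\lambda,u)$ is the solution for $(V,U)$. In this case (3.1c) reads $\alpha u+E[p]=0$.

**Remark 3.1** In [11], (3.1b) is written as $y\in K$ and $[\lambda,v-y]\le0$ for all $v\in K$. Here $\lambda\in H$, $K=\{v\in Y:[1,v]\ge0\}$ and $Y=L^2_\rho(\Gamma;H^2(D)\cap H^1_0(D))$. For $y\in Y$ the two forms are equivalent. Clearly (3.1b) implies the inequality. Conversely, $v=0$ and $v=2y$ give $[\lambda,y]=0$, so $[\lambda,v]\le0$ on $K$. Fix $\phi\in Y$ with $[1,\phi]=1$. For $v\in Y$, both $\pm(v-[1,v]\phi)$ lie in $K$, so $[\lambda,v]=[\lambda,\phi][1,v]$. By density, $\lambda$ is the constant $[\lambda,\phi]\le0$.

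## 4 Stochastic Galerkin method

### 4.1 Finite element spaces

Take a shape-regular family of simplicial meshes of $D$ with mesh sizes $h_s\to0$. Let $V_{h_s}\subset H^1_0(D)$ consist of the continuous piecewise linear functions, and $U_h\subset U$ of the piecewise constants. Let $R:H^1_0(D)\to V_{h_s}$ and $P:U\to U_h$ be the orthogonal projections for the gradient norm and the $L^2$ norm, respectively. We use the standard estimates [3]

$$\|\nabla(\phi-R\phi)\|_{L^2(D)}\le Ch_s\|\phi\|_{H^2(D)},\qquad \|\psi-P\psi\|_{L^2(D)}\le Ch_s\|\nabla\psi\|_{L^2(D)}, \tag{4.1}$$

valid for $\phi\in H^2(D)\cap H^1_0(D)$ and $\psi\in H^1(D)$.

Partition $\Gamma$ into finitely many boxes whose half-edges have length at most $h_r\le1$. Let $S_{h_r}$ consist of the functions that are, on each box, polynomials of degree at most $k_j$ in $\xi_j$. Set

$$V_h=V_{h_s}\otimes S_{h_r},\qquad Z=H^1_0(D)\otimes S_{h_r},\qquad \gamma=\min_j(k_j+1).$$

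For the convergence rates we use the regularity that [11] assumes for $y$ and $p$.

**Assumption 4.1** *For $v=y$ and $v=p$, the derivatives $\partial_{\xi_j}^lv$, with $0\le l\le k_j+1$ and $1\le j\le N$, are continuous from $\Gamma$ to $H^2(D)\cap H^1_0(D)$.*

For such a function put

$$M(v)=\sum_{j=1}^N\frac{1}{(k_j+1)!}\max_{\xi\in\Gamma}\|\nabla\partial_{\xi_j}^{k_j+1}v(\cdot,\xi)\|_{L^2(D)}.$$

The next lemma is the usual tensor product estimate (cf. [1]), in a form valid for every product density.

**Lemma 1** *If $v$ has the regularity in Assumption 4.1, then*

$$\operatorname{dist}(v,V_h)\le Ch_s\|v\|_2+h_r^\gamma M(v).$$

*Proof* Let $Q$ be the orthogonal projection of $V$ onto $Z$. Then $RQv\in V_h$ and

$$\|v-RQv\|_1\le\|v-Rv\|_1+\|v-Qv\|_1 .$$

The first term is covered by (4.1). On a box $B$ we have $Q=Q_1\cdots Q_N$, where $Q_j$ is the $\rho_j$-orthogonal projection in the variable $\xi_j$. Hence, in the norm of $L^2_\rho(B;H^1_0(D))$,

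$$\|v-Qv\|\le\sum_j\|v-Q_jv\|\le\Big(\int_B\rho\,d\xi\Big)^{1/2}h_r^\gamma M(v).$$

The last step compares $Q_jv$ with the Taylor polynomial in $\xi_j$ at the midpoint of the edge. Now square and sum over the boxes. □

### 4.2 Galerkin approximation scheme

The scheme [11, (4.18)–(4.20)] is problem (2.3) with $(X,W)=(V_h,U_h)$. Write $T_h=T_{V_h}$ and $\kappa_h=\kappa_{V_h}$.

**Lemma 2** *There are $h_0,\kappa_0>0$, depending only on $D$, $a_{\max}$ and the shape regularity, such that $\kappa_h\ge\kappa_0$ whenever $h_s\le h_0$.*

*Proof* For $\phi_h\in V_{h_s}\subset V_h$, the Cauchy–Schwarz inequality gives

$$[1,\phi_h]^2=A[T_h1,\phi_h]^2\le\kappa_h\,a_{\max}\|\phi_h\|_1^2. \tag{4.2}$$

Fix $\phi\in C_0^\infty(D)$ with integral $1$ and take $\phi_h=R\phi$. Then $\|\phi_h\|_1\le\|\phi\|_1$, and (4.1) gives $[1,\phi_h]\ge\frac12$ for small $h_s$. □

Since $1\in U_h$, Theorem 1 now gives a unique solution $(y_h,p_h,\lambda_h,u_h)$ of the discrete system (3.1), which is the system (4.21) of [11].

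**Remark 4.1** Taking a hat function in (4.2) shows that any finite number of coarser meshes, each with an interior vertex, can be included by decreasing $\kappa_0$. The estimates below therefore hold along the whole of any shape-regular sequence of such meshes with $h_s\to0$. On a mesh without interior vertices, $V_h=\{0\}$ and every $\lambda_h\le0$ solves the discrete system, so no estimate is possible.

## 5 A priori error estimates

Theorem 4 of [11] also bounds the distance from $p_h$ to $p(u_h):=T(Tu_h-y_d+\lambda_h)$. Our argument does not need this function, but we include it in the total error:

$$\mathcal E_h=|\lambda-\lambda_h|+\|u-u_h\|_0+\|y-y_h\|_1+\|p-p_h\|_1+\|p(u_h)-p_h\|_1 .$$

**Theorem 2** *If $\kappa_h\ge\kappa_0>0$, in particular if $h_s\le h_0$, then*

$$\mathcal E_h\le C\eta,\qquad \eta:=\|u-Pu\|_0+\operatorname{dist}(y,V_h)+\operatorname{dist}(p,V_h),$$

*where $C$ depends only on $D$, $a_{\min}$, $a_{\max}$, $\alpha$ and $\kappa_0$.*

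*Proof* Define

$$c=\frac{[1,\,y-T_hPu]}{\kappa_h},\qquad \tilde u=Pu+c,\qquad \tilde y=T_h\tilde u,\qquad \tilde p=T_h(\tilde y-y_d+\lambda).$$

Then $\tilde u\in U_h$ and $[1,\tilde y]=[1,y]$. Applying (2.2) to $y-T_hPu$ gives $|c|\le C\eta$. Applying it to $y-\tilde y$ and then to $p-\tilde p$ gives

$$\|u-\tilde u\|_0+\|y-\tilde y\|_1+\|p-\tilde p\|_1\le C\eta. \tag{5.1}$$

In particular, $r:=\alpha(\tilde u-u)+\tilde p-p$ satisfies $\|r\|_0\le C\eta$.

Put $w=\tilde u-u_h$ and $\mu=\lambda-\lambda_h$, so that

$$\tilde y-y_h=T_hw,\qquad \tilde p-p_h=T_h(T_hw+\mu). \tag{5.2}$$

By (3.1c), both $\alpha u+p$ and $\alpha u_h+p_h$ are orthogonal to $U_h$. Hence $[\alpha w+\tilde p-p_h,z]=[r,z]$ for $z\in U_h$. By (5.2) and (2.1), this is the identity

$$\alpha[w,z]+[T_hw,T_hz]+\mu[1,T_hz]=[r,z]\qquad\forall z\in U_h. \tag{5.3}$$

*Take $z=w$.* Since $[1,\tilde y]=[1,y]$, the continuous and discrete conditions (3.1b) give

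$$\mu[1,T_hw]=(\lambda-\lambda_h)[1,y-y_h]=-\lambda[1,y_h]-\lambda_h[1,y]\ge0 .$$

Thus $\alpha\|w\|_0^2\le[r,w]$, and $\|w\|_0\le C\eta$.

*Take $z=1$.* Then $\kappa_h\mu=[r-\alpha w,1]-[T_hw,T_h1]$, and $|\mu|\le C\eta$.

Now (5.1), (5.2) and (2.1) bound the first four terms of $\mathcal E_h$. The fifth is bounded by the triangle inequality, because $p-p(u_h)=T\big(T(u-u_h)+\mu\big)$. □

It remains to insert the approximation estimates. The factor of $h_r^\gamma$ printed in [11, (5.14)–(5.15)] is

$$m(p)=\sum_{j=1}^N\frac{\|\partial_{\xi_j}^{k_j+1}p\|_0}{(k_j+1)!}.$$

The constant there depends on the solution, since the term $h_s$ carries no norm of it.

**Theorem 3** *Let Assumption 4.1 hold and let $h_s\le h_0$.*

(i) *With $C$ depending only on $D$, $a_{\min}$, $a_{\max}$, $\alpha$ and the shape regularity,*

$$\mathcal E_h\le C\Big(h_s\big(\|y\|_2+\|p\|_2\big)+h_r^\gamma\big(M(y)+M(p)\big)\Big). \tag{5.4}$$

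(ii) *Fix the data and the degrees $k_j$. The bound printed in [11],*

$$\mathcal E_h\le C_*\big(h_s+h_r^\gamma\,m(p)\big)\quad\text{with }C_*\text{ independent of }h_s\text{ and }h_r, \tag{5.5}$$

*holds if and only if $m(p)>0$ or $M(y)=0$.*

*Proof* (i) Since $u=-E[p]/\alpha$, (4.1) gives $\|u-Pu\|_0\le Ch_s\|p\|_1$. Lemma 1 bounds the other two terms of $\eta$, and Theorem 2 gives (5.4).

(ii) If $m(p)>0$, then (5.4) gives (5.5) with

$$C_*=C\max\Big\{\|y\|_2+\|p\|_2,\ \frac{M(y)+M(p)}{m(p)}\Big\}.$$

If $m(p)=0$, then $M(p)=0$, because the derivatives are continuous and $\rho$ has support $\Gamma$. So (5.4) again gives (5.5) when $M(y)=0$.

Finally, let $m(p)=0<M(y)$ and fix the partition of $\Gamma$. If $y$ belonged to $Z$, continuity would make it a polynomial of degree at most $k_j$ in $\xi_j$ on each box, and $M(y)$ would vanish. Hence $y\notin Z$. Since $Z$ is closed and contains $V_h$,

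$$\|y-y_h\|_1\ge\operatorname{dist}(y,Z)>0\qquad\text{for all }h_s .$$

The right side of (5.5) is $C_*h_s$, which tends to zero. So (5.5) fails. □

## 6 An example

The degenerate case in Theorem 3(ii) occurs with smooth data. Take $D=(0,\pi)$, $N=1$, $\Gamma=[-1,1]$, $\rho=\frac12$, $\alpha=1$ and

$$a=2+\xi,\qquad y_d=\Big(\frac1{2+\xi}+2+\xi\Big)\sin x .$$

The functions

$$u=\sin x,\qquad y=\frac{\sin x}{2+\xi},\qquad p=-\sin x,\qquad\lambda=0$$

satisfy $-(ay_x)_x=u$, $-(ap_x)_x=y-y_d$, $u+E[p]=0$ and $[1,y]>0$. By Theorem 1 they form the optimal solution, and Assumption 4.1 holds.

For every polynomial degree we have $m(p)=0<M(y)$. Thus (5.4) holds, while [11, (5.15)] fails already for the term $\|y-y_h\|_1$. The omission arises in [11, (5.12) and (5.20)], where the Galerkin error of the state is bounded in terms of $h_s$ alone.

## 7 Conclusions

A constant added to the control moves the mean of the state at a rate that stays bounded away from zero under refinement. This gives the multiplier in the continuous and discrete problems. It also gives a comparison control for which the error analysis reduces to testing (5.3) with $w$ and with $1$. On sufficiently fine spatial meshes the scheme is therefore quasi-optimal, and under Assumption 4.1 it converges at the rate $O(h_s+h_r^\gamma)$ stated by Shen, Ge and Liu.

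## References

1. Babuška, I., Tempone, R., Zouraris, G.E.: Galerkin finite element approximations of stochastic elliptic partial differential equations. SIAM J. Numer. Anal. **42**, 800–825 (2004)
2. Casas, E.: Error estimates for the numerical approximation of semilinear elliptic control problems with finitely many state constraints. ESAIM Control Optim. Calc. Var. **8**, 345–374 (2002)
3. Ciarlet, P.G.: The Finite Element Method for Elliptic Problems. SIAM, Philadelphia (2002)
4. Dontchev, A.L., Hager, W.W.: Lipschitzian stability in nonlinear control and optimization. SIAM J. Control Optim. **31**, 569–603 (1993)
5. Falk, R.S.: Approximation of a class of optimal control problems with order of convergence estimates. J. Math. Anal. Appl. **44**, 28–47 (1973)
6. Gaspoz, F., Kreuzer, C., Veeser, A., Wollner, W.: Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049 (2019)
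7. Hou, L.S., Lee, J., Manouzi, H.: Finite element approximations of stochastic optimal control problems constrained by stochastic elliptic PDEs. J. Math. Anal. Appl. **384**, 87–103 (2011)
8. Liu, W.B., Yang, D.P., Yuan, L., Ma, C.Q.: Finite element approximations of an optimal control problem with integral state constraint. SIAM J. Numer. Anal. **48**, 1163–1185 (2010)
9. Meyer, C.: Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints. WIAS Preprint 1159, Berlin (2006)
10. Porwal, K., Shakya, P.: Adaptive finite element method for an elliptic optimal control problem with integral state constraints. arXiv:2108.03074 (2021)
11. Shen, W.F., Ge, L., Liu, W.B.: Stochastic Galerkin method for optimal control problem governed by random elliptic PDE with state constraints. J. Sci. Comput. **78**, 1571–1600 (2019)
12. Sun, T.J., Shen, W.F., Gong, B.X., Liu, W.B.: A priori error estimate of stochastic Galerkin method for optimal control problem governed by stochastic elliptic PDE with constrained control. J. Sci. Comput. **67**, 405–431 (2016)
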